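# ALL-AT-ONCE PRECONDITIONING OF PARABOLIC CONTROL PROBLEMS IN LINEAR WORK WITHOUT H² REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed control of the heat equation, discretized by uniform backward Euler steps and lowest order finite elements with lumped mass matrices. The domain is a Lipschitz polygon or polyhedron. Reentrant corners, piecewise constant conductivities, mixed boundary conditions and suitably graded meshes are allowed, and the observation term is any nonnegative diagonal space-time matrix. For controls acting on the whole domain we construct a block-diagonal preconditioner that places all eigenvalues in $[-1.25,-0.55]\cup[0.4,1.81]$. Its setup and application take a number of operations proportional to the number of unknowns. The constant is independent of the mesh size, time-step, final time, regularization parameter and observation. Two cases of localized control are also covered.

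**AMS subject classifications.** 65F08, 65F10, 65M55, 49M41

**Key words.** PDE-constrained optimization, saddle point systems, limited observation, multilevel preconditioning, corner and interface singularities

## 1. Introduction

In many control problems for the heat equation the state is observed only in part of the domain, or only at the final time. Discretizing all time-steps together gives a large saddle point system

$$\mathcal Ax=b \tag{1.1}$$

whose leading block is then singular. We look for a preconditioner $\mathcal P$ for which both the number of MINRES steps and the work per unknown in each step are bounded.

Stoll and Wathen [22] proposed block-diagonal preconditioners for (1.1) and gave a mesh-independent eigenvalue estimate for an idealized version. The estimate grows like $1/\beta$, where $\beta$ is the regularization parameter. It is worked out for full observation, and the singular cases are outlined. Pearson, Stoll and Wathen [20] removed the dependence on $\beta$ for full observation.

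For limited observation, robust bounds are due to Mardal, Nielsen and Nordaas [15], Sogn and Zulehner [21] and, for time-dependent problems, Beigl, Sogn and Zulehner [2] and Mardal, Sogn and Takacs [17]. These works use $H^2$-conforming states and reduce (1.1) to a fourth order problem containing the observation term. In a stationary isogeometric setting, a multigrid method for that problem which is robust in all parameters, including the observation domain, is listed as open in [16]. The recent elliptic bounds of Haaf and Herzog [9] are independent of the observation domain but depend on $\beta$.

Nonsmooth data add a second difficulty. Near a reentrant corner, a change of boundary condition or a junction of materials, the state need not be even piecewise $H^2$, and it may be barely smoother than $H^1$ [12]. The fourth order operator then cannot be replaced by a standard Sobolev norm.

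We treat both difficulties for the discretization used in [22]. Let there be $n$ spatial unknowns and $N$ time-steps. Under assumptions (A1)–(A3) below, with control on the whole domain and any nonnegative diagonal observation matrix, Theorem 5.1 gives

$$\operatorname{spec}(\mathcal P^{-1}\mathcal A)\subset[-1.25,-0.55]\cup[0.4,1.81],$$

where $\mathcal P^{-1}$ is built and applied in $O(nN)$ operations. This count includes all inner solves, and no mesh hierarchy is needed. We know of no earlier result of this kind that dispenses with $H^2$ regularity.

Several ingredients are known:

- The ideal block preconditioner and its condition number are from [15, 21].
- We use auxiliary spaces [19, 24] and polynomially accelerated multilevel recursions [1]. Willems [23] combined such recursions with problem-adapted coarse spaces.
- Replacing a fine-scale penalty by its local capacity follows Cioranescu and Murat [5]. Our point sensors are the sigma points of [11], and gluing local polynomials is standard in Sobolev fitting [6, 8].
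- Woodbury corrections in hierarchical preconditioners appear in [13]. Coarse functions obtained by applying an inverse to local averages are familiar from [14].

The step that removes the regularity assumption is a recursion towards the boundary and the interfaces. Its expensive part is carried out only during setup.

Section 2 describes the problem. Section 3 treats the simpler case of a cube away from all singularities. Section 4 constructs the preconditioner on the whole domain, and Section 5 gives the eigenvalue analysis.

## 2. The problem and discretization

**2.1. The optimality system.** As in [22], we minimize

$$J_1=\tfrac12\|y(T)-\bar y\|^2_{L^2(\Omega_1)}+\tfrac\beta2\|u\|^2_{L^2(\Omega\times(0,T))}$$

or

$$J_2=\tfrac12\|y-\bar y\|^2_{L^2(\Omega_1\times(0,T))}+\tfrac\beta2\|u\|^2_{L^2(\Omega\times(0,T))},$$

where $\Omega_1\subset\Omega$. The state equation is $y_t-\operatorname{div}(\kappa\nabla y)=u$ with a given initial value, $y=0$ on $\Gamma_D$, and zero flux on $\partial\Omega\setminus\Gamma_D$. We assume the following.

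**(A1)** $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded connected Lipschitz polytope. It is divided into finitely many Lipschitz polytopes, called pieces, on each of which $\kappa$ is a positive constant. The set $\Gamma_D$ is a nonempty union of boundary faces. We write $\Gamma\supset\partial\Omega$ for the union of the faces of all pieces, and $\delta(x)=\operatorname{dist}(x,\Gamma)$.

**(A2)** We use $P_1$ elements on simplices or $Q_1$ elements on boxes. The mesh is conforming and shape-regular, and it resolves the pieces and $\Gamma_D$. For $x\in\Omega\setminus\Gamma$, the elements meeting the ball $B(x,\delta(x)/2)$ have uniformly comparable diameters.

**(A3)** Let $x_1,\dots,x_n$ be the nodes outside $\Gamma_D$ and $h_{\min}$ the smallest element diameter. There are $C,\gamma>0$ such that, for all $r\ge h_{\min}$, at most $Cnr^\gamma$ of these nodes satisfy $\delta(x_i)\le r$.

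Quasi-uniform meshes satisfy these conditions with $\gamma=1$. So do, with a smaller $\gamma$, graded meshes of local size comparable to $h\max\{\operatorname{dist}(x,\Sigma),h^{1/\sigma}\}^{1-\sigma}$. Here $\Sigma$ is a set of vertices of the pieces and $0<\sigma\le1$, or a union of their edges in three dimensions and $1/3<\sigma\le1$. Indeed, $\operatorname{dist}(\cdot,\Sigma)^{-d(1-\sigma)}$ then lies in some $L^p(\Omega)$ with $p>1$. Hölder's inequality bounds the count in (A3) by $Cn(r+h)^{1-1/p}$, and $h\le Ch_{\min}^\sigma$.

Let $K$ be the stiffness matrix, $M=\operatorname{diag}(M_i)$ the lumped mass matrix, $\tau=T/N$, and $\mathcal M=\operatorname{blkdiag}(M,\dots,M)$. Let $\mathcal K$ be block bidiagonal with $M+\tau K$ on the diagonal and $-M$ below it. The matrix of the optimality system is

$$\mathcal A=\begin{bmatrix}\mathcal W&0&-\mathcal K^T\\0&\mathcal C&\tau\mathcal M\\-\mathcal K&\tau\mathcal M&0\end{bmatrix}. \tag{2.1}$$

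We allow any diagonal $\mathcal W\succeq0$ and any diagonal $\mathcal C$ with $\frac12\beta\tau\mathcal M\preceq\mathcal C\preceq\beta\tau\mathcal M$. This includes the systems (2.16), (2.18) and (2.19) of [22] for every $\Omega_1$. It also includes moving observation sets and lumped observation on the Neumann boundary.

The main task is to approximate the inverse of

$$\mathcal H=\mathcal W+\mathcal K^T\mathcal D^{-1}\mathcal K,\qquad \mathcal D=\tau^2\mathcal M\mathcal C^{-1}\mathcal M. \tag{2.2}$$

From now on $t$ is an integer time index. Put $A=M^{-1}K$, $y_0=0$, and

$$|z|^2=z^TMz,\qquad \|y\|^2=\tau\sum_t|y_t|^2,\qquad \partial y_t=\frac{y_t-y_{t-1}}\tau .$$

Define weights $w_{i,t}\ge0$ by $w(y)=\beta^{-1}y^T\mathcal Wy=\tau\sum_{i,t}M_iw_{i,t}y_{i,t}^2$, and set

$$a(y)=\|\partial y\|^2+\|Ay\|^2+w(y),\qquad a_r(y)=a(y)+r^{-4}\|y\|^2.$$

We use the same letter for a quadratic form and its matrix. For a set $S$ of indices $(i,t)$, we write $a_r^S$ for the restriction of $a_r$ to vectors supported in $S$. Since $(\mathcal Ky)_t=\tau M(\partial y_t+Ay_t)$ and $\sum_t(y_t-y_{t-1})^TKy_t\ge0$,

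$$\tfrac12\beta a\preceq\mathcal H\preceq2\beta a. \tag{2.3}$$

Constants in $\lesssim$, $\approx$ and $O(\cdot)$ depend only on the geometry, $\kappa$ and the constants in (A2)–(A3). For matrices, $\approx$ means spectral equivalence. These constants never depend on the coarsening factor $m$ introduced below. Constants that do are written $C(m)$. We count exact real operations, including square roots and rounding to integers. Standard finite element estimates [3] are used freely, and $z_h$ denotes the finite element function with nodal vector $z$.

**2.2. Two standard tools.**

**Lemma 2.1** ([19, 24]). *Let $b$ and $b_j$ be positive definite forms on finite-dimensional spaces $V$ and $V_j$, and let $R_j:V_j\to V$ be linear. Suppose that $b(\sum R_jz_j)\le c_2\sum b_j(z_j)$ for all $z_j$. Suppose also that every $y\in V$ can be written as $\sum R_jz_j$ with $\sum b_j(z_j)\le c_1b(y)$. Then*

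$$c_1^{-1}b^{-1}\preceq\sum R_jb_j^{-1}R_j^T\preceq c_2b^{-1}.$$

**Lemma 2.2** (Chebyshev iteration). *Let $c_1^{-1}b^{-1}\preceq B\preceq c_2b^{-1}$ and $0<\eta<1$. There is a symmetric $Z$ with $(1-\eta)b^{-1}\preceq Z\preceq b^{-1}$ whose application needs at most $\lceil\frac12\sqrt{c_1c_2}\log(4/\eta)\rceil$ products with each of $B$ and $b$.*

To see this, take the Chebyshev polynomial $p$ of that degree for $[c_1^{-1},c_2]$ with $p(0)=1$. It satisfies $|p|\le\eta/2$ there, so $Z=(I-p(Bb))b^{-1}/(1+\eta/2)$ has the stated properties.

We call $Z$ a *solver* for $b$ if $\frac12b^{-1}\preceq Z\preceq b^{-1}$. Its *cost* is the work for its setup and one application.

**2.3. Coarsening in time.** Given $\tau$ and a length $H$, let $q=q(\tau,H)\ge1$ be the least power of two with $\tau':=q\tau\ge H^2$. Then either $q=1$ or $\tau'<2H^2$. The functions

$$\theta_k(t)=\max\{0,1-|t-kq|/q\}$$

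form a partition of unity with supports $I_k=\{t:|t-kq|<q\}$.

Consider sequences with values in a space with a Hilbert seminorm. The function $\theta_k$ changes by at most $1/q$ per step and equals $1/q$ at the ends of $I_k$. Hence

$$\|\partial(\theta_ky)\|^2\lesssim\tau\sum_{t-1,t\in I_k}|\partial y_t|^2+H^{-4}\tau\sum_{t\in I_k}|y_t|^2. \tag{2.4}$$

For periodic sequences whose period is a multiple of $4q$, define

$$(\Lambda v)_t=\sum_k\theta_k(t)v_k,\qquad \tilde y_k=q^{-1}\sum_t\theta_k(t)y_t.$$

Sequences indexed by $k$ are summed and differenced with step $\tau'$. By Jensen's inequality, neither map increases $\|\cdot\|$ or $\|\partial\,\cdot\|$.

The oscillation $o_k=\max_{t\in I_k}|y_t-\tilde y_k|$ vanishes if $q=1$. In general $o_k^2\le2\tau'\tau\sum_{t-1,t\in I_k}|\partial y_t|^2$. Therefore

$$H^{-4}\tau'\sum_ko_k^2\le16\|\partial y\|^2. \tag{2.5}$$

## 3. The interior case

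We first construct a solver for $a_r^S$ when $S$ lies in a cube away from $\Gamma$. It is derived from a periodic model problem whose form is preserved under coarsening.

**3.1. A periodic model problem.** Divide $\mathbb T=\mathbb R^d/\mathbb Z^d$ into half-open cells of side $h\le1/8$, a power of two. Let $D$ be $\mathbb T$ or a cube made of cells, and let $\mathbb S_h(D)$ be the space of $C^1$ tensor-product quadratic splines on $D$.

For each B-spline choose a cell of $D$ in its support. Define its coefficient in $\Pi_hf$ to be its coefficient in the $L^2$ projection of $f$ onto tensor-product quadratics on that cell. This gives a local projector $\Pi_h$ onto $\mathbb S_h(D)$. Scaling, the Bramble–Hilbert lemma and $d\le3$ give, for each cell $E$,

$$\begin{aligned}\|\Pi_hf\|_{L^2(E)}&\lesssim\|f\|_{L^2(5E\cap D)},\\ |\Pi_hf|_{H^2(E)}+h^{d/2-2}\|f-\Pi_hf\|_{L^\infty(E)}&\lesssim|f|_{H^2(5E\cap D)}.\end{aligned} \tag{3.1}$$

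Here and below, multiples of cubes are concentric dilates.

Fix $0<\varrho\le1/8$ and a time period $T'\ge8\varrho^2$. A *level* consists of:

- a mesh size $h\le\varrho$;
- a step $\tau\ge h^2$ such that $T'/\tau\ge4$ is a power of two;
- nonnegative measures $\mu_t$ on $\mathbb T$, for $t$ modulo $T'/\tau$, consisting of boundedly many atoms per cell and satisfying $\mu_t(E)\le h^{d-4}$ for every cell.

For periodic sequences of $H^2(\mathbb T)$ functions, base $\|\cdot\|$ on $L^2(\mathbb T)$ and put

$$|f|_2^2=\tau\sum_t|f_t|^2_{H^2},\qquad \mu(f)=\tau\sum_t\int f_t^2\,d\mu_t,$$

$$e_0(f)=|f|_2^2+\|\partial f\|^2+\varrho^{-4}\|f\|^2,\qquad e=e_0+\mu.$$

The model problem is $e$ on the space $V$ of sequences in $\mathbb S_h(\mathbb T)$. The bound on $\mu_t$ and (3.1) imply

$$\int_D(g-\Pi_hg)^2d\mu_t\lesssim|g|^2_{H^2(D)},\qquad e(\Pi_hf)\lesssim e(f). \tag{3.2}$$

**3.2. Coarsening the observation.** Let $m\ge2$ be a power of two with $H=mh\le\varrho$, and let $q=q(\tau,H)$. Let $\varphi_j$ be the B-splines of $\mathbb S_H(\mathbb T)$. They sum to one and are supported on cubes $\omega_j$ of side $3H$.

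For $\alpha=(j,k)$ put $\chi_\alpha=\varphi_j\theta_k$. Let $V_\alpha$ be the space of sequences in $\mathbb S_h(\omega_j)$ indexed by $I_k$. Define

$$b_\alpha^0(f)=\tau\sum_{t\in I_k}\Big(|f_t|^2_{H^2(\omega_j)}+H^{-4}\|f_t\|^2_{L^2(\omega_j)}\Big)+\tau\sum_{t-1,t\in I_k}\|\partial f_t\|^2_{L^2(\omega_j)},$$

$$\mu_\alpha(f)=\tau\sum_{t\in I_k}\int_{\omega_j}f_t^2\,d\mu_t,\qquad b_\alpha=b_\alpha^0+\mu_\alpha.$$

The interpolation inequality $H^{-1}|g|_{H^1}\lesssim|g|_{H^2}+H^{-2}\|g\|_{L^2}$ holds on $\omega_j$. Thus multiplication by a function $\psi(x)$ with $|D^s\psi|\lesssim H^{-s}$, $s\le2$, is bounded for $b_\alpha^0$. Using also (2.4) and finite overlap, we get

$$e_0\Big(\sum\chi_\alpha f_\alpha\Big)\lesssim\sum b_\alpha^0(f_\alpha),\qquad \mu\Big(\sum\chi_\alpha f_\alpha\Big)\lesssim\sum\mu_\alpha(f_\alpha). \tag{3.3}$$

For an affine function $p(x)$, regarded as constant in time, let

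$$W_\alpha(p)=\min_{z\in V_\alpha}\big\{b_\alpha^0(z-p)+\mu_\alpha(z)\big\}.$$

The minimizer $G_\alpha p$ is linear in $p$, and $W_\alpha$ is a positive semidefinite form. For all $z\in V_\alpha$,

$$b_\alpha^0(z-p)+\mu_\alpha(z)=W_\alpha(p)+b_\alpha(z-G_\alpha p). \tag{3.4}$$

The next lemma represents $W_\alpha$ by $2d$ nearby point sensors.

**Lemma 3.1.** *There is a nonnegative measure $\nu_\alpha$ on $\mathbb R^d$ with at most $2d$ atoms such that $W_\alpha(p)=\tau'\int p^2d\nu_\alpha$ for all affine $p$. It has mass $O(H^{d-4})$ and is supported in $C\omega_j$, where $C\ge1$ depends only on $d$.*

*Proof.* Let $\xi_1,\dots,\xi_d$ be the coordinates centered at $\omega_j$ and divided by $H$. Put $f=G_\alpha1-1$ and, with $\Pi_h$ taken on $\omega_j$,

$$z=\Pi_h(\xi_lG_\alpha1)=\xi_l+\Pi_h(\xi_lf).$$

By (3.1), $b_\alpha^0(z-\xi_l)\lesssim b_\alpha^0(f)$. Since $z-\xi_lG_\alpha1=(\Pi_h-I)(\xi_lf)$, (3.2) gives $\mu_\alpha(z)\lesssim\mu_\alpha(G_\alpha1)+b_\alpha^0(f)$. Hence

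$$W_\alpha(\xi_l)\lesssim W_\alpha(1).$$

Taking $z=0$ shows that $W_\alpha(1)\lesssim\tau'H^{d-4}$.

If $W_\alpha(1)=0$, then $W_\alpha=0$ and we take $\nu_\alpha=0$. Otherwise, use the associated bilinear form to define

$$c_l=\frac{W_\alpha(1,\xi_l)}{W_\alpha(1)},\qquad \Theta_{ll'}=\frac{W_\alpha(\xi_l-c_l,\xi_{l'}-c_{l'})}{W_\alpha(1)}.$$

Then $\Theta\succeq0$ and $c_l^2+\Theta_{ll}\lesssim1$. Write $\Theta=\sum_{l=1}^dg_lg_l^T$ by Cholesky factorization. Place mass $W_\alpha(1)/(2d\tau')$ at each point $\xi=c\pm\sqrt d\,g_l$. For $p=p_0+v\cdot(\xi-c)$, both sides of the asserted identity equal $W_\alpha(1)(p_0^2+v^T\Theta v)$. ∎

Wrap these measures onto $\mathbb T$ and put $\mu_k'=c_d\sum_j\nu_{(j,k)}$. For a small $c_d>0$ depending only on $d$, the triple $(H,\tau',\mu')$ is again a level. Note that $\tau'\le\max\{\tau,2\varrho^2\}\le T'/4$. Denote its space and forms by $V'$, $e_0'$ and $e'$.

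Let $\pi_j$ be the $L^2(\omega_j)$ projection onto affine functions. Define

$$R_0v=\Pi_h\sum_{\alpha=(j,k)}\chi_\alpha G_\alpha\pi_jv_k\quad(v\in V'),\qquad R_\alpha z=\Pi_h(\chi_\alpha z)\quad(z\in V_\alpha).$$

**Lemma 3.2.** *With constants depending only on $d$,*

$$e^{-1}\approx R_0(e')^{-1}R_0^T+\sum_\alpha R_\alpha b_\alpha^{-1}R_\alpha^T.$$

*Proof.* Regard functions on $\mathbb T$ as periodic functions on $\mathbb R^d$. The Bramble–Hilbert lemma gives

$$\|g-\pi_jg\|_{L^\infty(C\omega_j)}\lesssim H^{2-d/2}|g|_{H^2(C\omega_j)}. \tag{3.5}$$

For $v\in V'$ write $p_\alpha=\pi_jv_k$. Lemma 3.1 and (3.5) imply

$$\sum W_\alpha(p_\alpha)+|v|_2^2\approx\mu'(v)+|v|_2^2. \tag{3.6}$$

We check the two hypotheses of Lemma 2.1.

*Boundedness.* The map $g\mapsto\sum_j\varphi_j\pi_jg$ is bounded in $L^2$. Writing it as $g+\sum_j\varphi_j(\pi_jg-g)$ and using (3.5) shows that it is also bounded in the $H^2$ seminorm. By the properties of $\Lambda$, it follows that $e_0(\sum\chi_\alpha p_\alpha)\lesssim e_0'(v)$. By (3.3),

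$$e_0\Big(\sum\chi_\alpha(G_\alpha p_\alpha-p_\alpha)\Big)+\mu\Big(\sum\chi_\alpha G_\alpha p_\alpha\Big)\lesssim\sum W_\alpha(p_\alpha).$$

With (3.2) and (3.6) we obtain $e(R_0v)\lesssim e'(v)$. Also $e(\sum R_\alpha z_\alpha)\lesssim\sum b_\alpha(z_\alpha)$ by (3.2) and (3.3).

*Decomposition.* Given $y\in V$, take $v_k=\Pi_H\tilde y_k$. Then $e_0'(v)\lesssim e_0(y)$. On $\omega_j\times I_k$ write

$$y_t-p_\alpha=(y_t-\tilde y_k)+(\tilde y_k-v_k)+(v_k-\pi_jv_k).$$

Estimate the $L^2$ norms of the three terms by (2.5), (3.1) and (3.5). The derivative terms of $b_\alpha^0$ annihilate $p_\alpha$. Hence

$$\sum_\alpha\big(b_\alpha^0(y-p_\alpha)+\mu_\alpha(y)\big)\lesssim e(y).$$

Put $z_\alpha=y|_{\omega_j\times I_k}-G_\alpha p_\alpha$. Then $y=R_0v+\sum R_\alpha z_\alpha$, and (3.4) and (3.6) give $e'(v)+\sum b_\alpha(z_\alpha)\lesssim e(y)$. ∎

**Proposition 3.3.** *On every level, $e$ has a solver of cost $O(\dim V)$.*

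*Proof.* Coarsen by the factor $m$ until $mh>\varrho$. On the last level,

$$\varrho^{-4}\|v\|^2\le e(v)\lesssim h^{-4}\|v\|^2\le m^4\varrho^{-4}\|v\|^2.$$

The B-spline basis is $L^2$-stable, so $O(m^2)$ Chebyshev steps with a multiple of the identity give a solver there.

On every other level, replace $(e')^{-1}$ in Lemma 3.2 by the solver of the next level. Lemma 2.2 turns the result into a solver in $k_0$ steps, where $k_0$ depends only on $d$.

Since $q\le m^2$, all local problems have size at most $C(m)$. The setup on a level, and its work apart from recursive calls, therefore take $C(m)\dim V$ operations. Moreover $\dim V'\le m^{-d}\dim V$. Fixing $m$ with $m^d\ge2k_0$ makes the total a convergent geometric series. ∎

**3.3. Finite elements on an interior cube.**

**Proposition 3.4.** *Let $Q$ be a cube of side $r$ containing $n_Q$ nodes. Suppose that $8Q$ lies in one piece and that the elements meeting $8Q$ have comparable diameters. Let $S$ be any set of indices $(i,t)$ with $x_i\in Q$ and $t$ in a window of $N_0$ consecutive steps. Then $a_r^S$ has a solver of cost $O(n_QN_0)$.*

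*Proof.* *Step 1: reductions.* Rescale space by $4r$ and time by $(4r)^2$, so that $4Q$ is a unit cube. This changes only the weights and an overall factor. If the window ends before step $N$, append one step, on which our vectors vanish. We may then assume that the steps are $1,\dots,N_0$ and $y_0=0$.

Put $T_0=N_0\tau$ and $\varrho=\frac18\min\{1,\sqrt{T_0}\}$. Since $\|y\|\le T_0\|\partial y\|$, we have $\varrho^{-4}\|y\|^2\lesssim a_r(y)$.

Let $h$ be the least power of two bounding the diameters of the elements that meet $8Q$. On vectors supported in $S$, define

$$b(y)=\|\partial y\|^2+(1+h^{-4})\|y\|^2+w(y).$$

This form is tridiagonal in time at each node, so it is inverted in $O(|S|)$ operations. The inverse inequality gives $a_r^S\lesssim b$. If $h>\varrho/4$, then also $b\lesssim a_r^S$, and Lemma 2.2 finishes the proof. Assume therefore that $h\le\varrho/4\le1/32$, and identify $4Q$ with $\mathbb T$.

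*Step 2: spatial transfer.* Put $|g|_h^2=h^d\sum_{x_i\in2Q}g(x_i)^2$, and use the same notation for nodal vectors. For splines, $|g|_h\lesssim\|g\|_{L^2}$. Let $z$ be a nodal vector supported in $Q$. We claim that

$$|Az|\lesssim|g|_{H^2}+h^{-2}|z-g|_h\qquad\text{for all }g\in H^2(\mathbb T), \tag{3.7}$$

and that there is a linear map $X$ into $\mathbb S_h(\mathbb T)$ with

$$\|Xz\|_{L^2}\lesssim|z|,\qquad |Xz|_{H^2}+h^{-2}|z-Xz|_h\lesssim|Az|+|z|. \tag{3.8}$$

The rows of $K$ that contribute to $Kz$ involve only nodes in $2Q$. They annihilate affine functions $p$, because $\kappa$ is constant there. Thus

$$(Kz)_i=\sum_jK_{ij}(z_j-g(x_j))+\sum_jK_{ij}(g-p)(x_j).$$

Choose $p$ by the Bramble–Hilbert lemma on the cube of side $2h$ centered at $x_i$, and use $|K_{ij}|\lesssim h^{d-2}$. Squaring and summing gives (3.7).

For (3.8), let $\phi_i$ be the nodal basis. Choose functions $\phi_i^*$, each supported on one element containing $x_i$, with $\int\phi_i^*\phi_j=\delta_{ij}$ and $\|\phi_i^*\|_{L^2}\lesssim h^{-d/2}$. Then $f=\kappa^{-1}\sum_i(Kz)_i\phi_i^*$ is supported in $2Q$, and $\|f\|_{L^2}\lesssim|Az|$.

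Let $g$ solve $-\Delta g+g=f+z_h$ on the cube $4Q$ with homogeneous Neumann conditions. Cosine series give $\|g\|_{H^2}\lesssim|Az|+|z|$. By construction, $z_h$ is the Galerkin approximation of $g$ from the restrictions of all finite element functions to $4Q$. This space approximates $H^2(4Q)$ functions to order $h$ in $H^1$, by extension and nodal interpolation. The Aubin–Nitsche argument therefore yields

$$\|g-z_h\|_{L^2(4Q)}\lesssim h^2(|Az|+|z|)\lesssim|z|.$$

Comparison with the nodal interpolant of $g$ gives $|z-g|_h\lesssim h^2(|Az|+|z|)$. Take a fixed smooth cutoff $\psi$ that equals one on $2Q$ and is compactly supported in $4Q$. Then $Xz=\Pi_h(\psi g)$ satisfies (3.8), by (3.1).

*Step 3: the auxiliary level.* Let $N'$ be the power of two in $[4N_0,8N_0)$, and count time modulo $N'$. For nodes in $2Q$, keep the weights on $S$ and define the others as follows. Set $w_{i,t}=\infty$ if $x_i\notin Q$, or if $0\le t\le N_0$ and $(i,t)\notin S$. Set the remaining weights to zero. We use the convention $\infty\cdot0=0$.

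With $q=q(\tau,h)$, put

$$\bar w_{i,k}=q^{-1}\sum_{t\in I_k}w_{i,t},\qquad \hat w_{i,k}=\min\{\bar w_{i,k},h^{-4}\}.$$

Let $\mu_k$ have mass $ch^d\hat w_{i,k}$ at each $x_i\in2Q$. For a small fixed $c$, this defines a level with mesh size $h$, step $\tau'=q\tau$ and period $N'\tau$. Its space satisfies $\dim V\lesssim n_QN_0$.

For $v\in V$, let $v_k^\circ$ be the nodal vector of $v_k$ on $2Q$, with the entries where $\bar w_{i,k}\ge h^{-4}$ set to zero. Then

$$h^{-4}\|v-v^\circ\|_h^2\lesssim\mu(v), \tag{3.9}$$

where $\|\cdot\|_h$ is the sequence norm based on $|\cdot|_h$. The sequence $\Lambda v^\circ$ vanishes wherever $w=\infty$. In particular it vanishes at $t=0$, and its restriction $Rv$ to $1\le t\le N_0$ is supported in $S$.

From (3.7), (3.9) and $\tau'\ge h^2$ we get $\|Av^\circ\|^2+\|\partial v^\circ\|^2+\|v^\circ\|^2\lesssim e(v)$. By convexity,

$$w(Rv)\le\tau'\sum_{i,k}M_i\bar w_{i,k}(v_{i,k}^\circ)^2\lesssim\mu(v).$$

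Thus $a_r(Rv)\lesssim e(v)$.

*Step 4: decomposition.* Let $y$ be supported in $S$. Extend it to one period by even reflection about $t=N_0$, followed by zeros. This at most doubles each term of $a_r(y)$, and $y$ still vanishes wherever $w=\infty$. Put $v_k=X\tilde y_k$ and $o_{i,k}=\max_{t\in I_k}|y_{i,t}-\tilde y_{i,k}|$. By (3.8), and by (2.5) applied at each node,

$$e_0(v)+h^{-4}\|v-\tilde y\|_h^2+h^{-4}\|o\|_h^2\lesssim a_r(y). \tag{3.10}$$

We also have

$$\hat w_{i,k}\tilde y_{i,k}^2\le2q^{-1}\sum_{t\in I_k}w_{i,t}y_{i,t}^2+2h^{-4}o_{i,k}^2.$$

If some weight in the sum is infinite, this holds because $|\tilde y_{i,k}|\le o_{i,k}$. If all weights vanish it is trivial. Otherwise, average $\tilde y_{i,k}^2\le2y_{i,t}^2+2o_{i,k}^2$ with the weights $w_{i,t}/(q\bar w_{i,k})$ and multiply by $\hat w_{i,k}$.

Summing and using (3.10) gives $\mu(v)\lesssim a_r(y)$, and hence $e(v)\lesssim a_r(y)$. The remainder $z=y-Rv$ satisfies $a_r(z)\lesssim a_r(y)$ by Step 3. Moreover,

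$$z_t=\sum_k\theta_k(t)\big[(y_t-\tilde y_k)+(\tilde y_k-v_k)+(v_k-v_k^\circ)\big]$$

at the nodes, so (3.9) and (3.10) give $h^{-4}\|z\|^2\lesssim a_r(y)$. Thus $b(z)\lesssim a_r(y)$.

Lemma 2.1 now shows that $(a_r^S)^{-1}\approx b^{-1}+Re^{-1}R^T$. Proposition 3.3 and Lemma 2.2 complete the proof. The map $X$ is needed only in the analysis. ∎

## 4. Preconditioning up to the boundary and the interfaces

Near $\Gamma$, the comparison (3.8) with $H^2$ functions is no longer available. We use two weaker properties instead. The form $a_r$ can be localized at scale $r$. On a patch of scale $mr$, it is equivalent to $a_{mr}$ plus a matrix of rank at most $C(m)$.

**4.1. Localization.** For $j\in\mathbb Z^d$, let $Q_j$ be the half-open cube of side $r$ centered at $rj/2$. The cores $\frac12Q_j$ tile $\mathbb R^d$. With $q=q(\tau,r)$, the *patches of scale $r$* are the index sets

$$U_{j,k}=\{(i,t):x_i\in Q_j,\ t\in I_k,\ 1\le t\le N\}.$$

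An arbitrary cutoff would violate the flux conditions on $\Gamma$, so we need special ones.

**Lemma 4.1.** *There is $r_0>0$, depending only on the geometry, with the following property. For $r\le r_0$ there is a smooth partition of unity $\zeta_j\ge0$ with $\operatorname{supp}\zeta_j\subset Q_j$ and $|D^s\zeta_j|\lesssim r^{-s}$ for $s\le2$, whose normal derivatives vanish on every face in $\Gamma$.*

*Proof.* Let the faces span $L$ hyperplanes. There are $c_*\ge1$ and $r_0>0$ such that, if $x$ is within distance $s\le r_0$ of each member of a subfamily, then that subfamily has a common point within $c_*s$ of $x$. Indeed, an inconsistent subfamily has a positive minimal residual, a consistent one has a bounded pseudoinverse, and there are finitely many subfamilies.

Put $s_l=(r/8)(8c_*)^{-l}$. For each $x$ there is $l\in\{0,\dots,L\}$ such that no hyperplane has its distance from $x$ in $(s_{l+1},s_l]$. Choose $x'$ within $s_l/8$ of $x$ that lies on all hyperplanes at distance at most $s_{l+1}$ from $x$.

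Take a radial bump centered at $x'$ that equals one on $B(x',s_l/4)$ and is supported in $B(x',s_l/2)$. Every hyperplane meeting its support passes through $x'$, so its normal derivatives vanish on all the hyperplanes. The bump equals one on $B(x,s_L/8)$ and is supported in $B(x,r/8)$.

Cover the core of $Q_j$ by boundedly many balls $B(x,s_L/8)$ with $x$ in the core. Let $\psi_j$ be the sum of the corresponding bumps. Then $\zeta_j=\psi_j/\sum_{j'}\psi_{j'}$ has all the required properties. ∎

**Lemma 4.2.** *For $r\le r_0$ and every index set $S$,*

$$(a_r^S)^{-1}\approx\sum_U\big(a_r^{S\cap U}\big)^{-1},$$

*where $U$ runs over the patches of scale $r$ that meet $S$, and each term is extended by zero.*

*Proof.* Let $\zeta$ be one of the cutoffs. Extend $K$ to all nodes, and extend a vector $z$ by zero on $\Gamma_D$. The row sums of the extended matrix vanish, so

$$(K(\zeta z))_i-\zeta(x_i)(Kz)_i=\sum_lK_{il}\big(\zeta(x_l)-\zeta(x_i)\big)(z_l-z_i)+z_i\sum_lK_{il}\zeta(x_l).$$

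Let $O_i=\operatorname{supp}\phi_i$ have diameter $h_i$. The first sum is $O(h_i^{d/2}r^{-1}\|\nabla z_h\|_{L^2(O_i)})$. For the second, let $\zeta_h$ be the nodal interpolant and integrate by parts on each piece. The face terms vanish by Lemma 4.1, so

$$\sum_lK_{il}\zeta(x_l)=\int\kappa\nabla(\zeta_h-\zeta)\cdot\nabla\phi_i-\int\kappa\,\Delta\zeta\,\phi_i=O(h_i^dr^{-2}).$$

For each $i$, only boundedly many cutoffs are nonzero at some node of $O_i$. Since $z^TKz\le|z||Az|$, we conclude that

$$\sum_j|A(\zeta_jz)|^2\lesssim|Az|^2+r^{-2}z^TKz+r^{-4}|z|^2\lesssim|Az|^2+r^{-4}|z|^2. \tag{4.1}$$

The form $w$ is diagonal, so (4.1) and (2.4) give $\sum_{j,k}a_r(\zeta_j\theta_ky)\lesssim a_r(y)$. If $y$ is supported in $S$, these terms are supported in $S\cap U_{j,k}$ and sum to $y$.

Conversely, $a_r(\sum y_U)\lesssim\sum a_r(y_U)$ whenever each $y_U$ is supported in $U$. This is because each row of $A$ or $\partial$ involves boundedly many indices, and each index lies in boundedly many patches. Lemma 2.1 now applies. ∎

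**4.2. A correction of low rank.** Let $m\ge2$ be a power of two, chosen independently of the factor in Section 3.

**Lemma 4.3.** *Let $S$ lie in a patch of scale $R=mr\le r_0$. There is a matrix $F$ with $O(m^{d+2})$ columns, computable in $C(m)|S|$ operations, such that*

$$a_r^S\approx a_R^S+FF^T.$$

*Proof.* Group the nodes by the cores at scale $r$. Group the time-steps into consecutive blocks of length $q(\tau,r)$, the last possibly shorter. Let $P_x$ and $P_t$ be the corresponding averaging operators, orthogonal for $\|\cdot\|$, and put $P=P_xP_t$. We first show that

$$|z-P_xz|^2\lesssim r^2z^TKz. \tag{4.2}$$

A core containing one node contributes nothing. Suppose a core contains distinct nodes $x_i$ and $x_l$. Since $\Omega$ is a connected Lipschitz domain, $\phi_i$ is Lipschitz on $\overline\Omega$ with constant $O(h_i^{-1})$. As $\phi_i(x_i)-\phi_i(x_l)=1$, we get $h_i\lesssim r$. Thus the sets $O_i$ of all nodes in this core lie in a fixed dilate of it.

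Extend $z_h$ boundedly to $H^1(\mathbb R^d)$. On such a core, the best constant approximates $z$ at least as well as the mean of the extension over the dilate. The Poincaré inequality on the dilates, finite overlap and Friedrichs' inequality give (4.2).

In time, $\|y-P_ty\|\lesssim r^2\|\partial y\|$, because either $q=1$ or $q\tau<2r^2$. Hence

$$\|y\|^2\le\|Py\|^2+C\big(r^2\|y\|\|Ay\|+r^4\|\partial y\|^2\big).$$

Young's inequality gives $r^{-4}\|y\|^2\lesssim a(y)+r^{-4}\|Py\|^2$.

Let $P_S$ average over the intersections of the space-time groups with $S$. For $y$ supported in $S$, we have $\|Py\|\le\|P_Sy\|\le\|y\|$. Write $r^{-4}\|P_Sy\|^2=y^TFF^Ty$, with one column for each group meeting $S$. There are $O(m^{d+2})$ such groups, and the equivalence follows. ∎

**Lemma 4.4.** *In the setting of Lemma 4.3, let $B\approx(a_r^S)^{-1}$. Using $C(m)$ applications of $B$ and $C(m)|S|$ further operations, one can compute a factored matrix $E_S\succeq0$ such that*

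$$B+E_S\approx(a_R^S)^{-1}$$

*with constants independent of $m$. A product with $E_S$ takes $C(m)|S|$ operations and does not use $B$.*

*Proof.* We have $a_R\preceq a_r\preceq m^4a_R$. Therefore $O(m^2)$ Chebyshev steps with $B$ define a solver $\widehat Z$ for $a_R^S$. Compute and store $Y=\widehat ZF$, and put

$$E_S=Y(I+F^TY)^{-1}Y^T.$$

The Woodbury formula gives the exact identity

$$\widehat Z=(\widehat Z^{-1}+FF^T)^{-1}+E_S.$$

By Lemma 4.3, $\widehat Z^{-1}+FF^T\approx a_R^S+FF^T\approx a_r^S$. The first term on the right is therefore equivalent to $B$. Adding $E_S\succeq0$ preserves this equivalence, so $B+E_S\approx\widehat Z\approx(a_R^S)^{-1}$. ∎

The iteration of length $O(m^2)$ is thus confined to the setup.

**4.3. The recursion.**

**Theorem 4.5.** *Under (A1)–(A3), for all $\tau>0$, $N\ge1$ and nonnegative weights $w$, the form $a$ has a solver of cost $O(nN)$.*

*Proof.* Put $r_\ell=r_0m^{-\ell}$. We build a forest of index sets. Each set $S$ of generation $\ell$ is attached to a patch $U(S)\supset S$ of scale $r_\ell$. Generation zero consists of the nonempty patches of scale $r_0$.

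A set of generation $\ell$ is a leaf in either of two cases:

1. $r_\ell\le h_{\min}$;
2. the center of its cube $Q$ is at distance at least $8\sqrt d\,r_\ell$ from $\Gamma$.

Otherwise its children are its nonempty intersections with the patches of scale $r_{\ell+1}$.

*Construction.* We construct solvers $Z_S$ for $a_{r_\ell}^S$, starting from the leaves. In case 1, $\|Ay\|\lesssim r_\ell^{-2}\|y\|$. Dropping this term gives an equivalent form that is tridiagonal in time, and Lemma 2.2 applies. In case 2, $8Q$ lies in one piece and in a ball of the kind described in (A2), so Proposition 3.4 applies. In both cases the cost is $O(|U(S)|)$.

For any other $S$, let $B_S$ be the sum of the solvers of its children. Lemma 4.2 gives $B_S\approx(a_{r_{\ell+1}}^S)^{-1}$. Lemma 4.4 then gives $B_S+E_S\approx(a_{r_\ell}^S)^{-1}$. We obtain $Z_S$ by $k_1$ Chebyshev steps with $B_S+E_S$. The number $k_1$ is independent of $m$, $\ell$ and $S$.

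By Friedrichs' inequality, $a\approx a_{r_0}$. Lemma 4.2 shows that the sum of the solvers of generation zero is equivalent to $a^{-1}$. A last use of Lemma 2.2 gives a solver for $a$.

*Size of a generation.* A patch of scale $r_{\ell+1}$ meets at most $C_1$ patches of scale $r_\ell$, where $C_1$ depends only on $d$. So at most $C_1^\ell$ sets of generation $\ell$ are attached to the same patch.

For $\ell\ge1$, the parents of these sets are not leaves. Thus $r_{\ell-1}>h_{\min}$, and the nodes of the attached patches lie within $10\sqrt d\,r_{\ell-1}$ of $\Gamma$. By (A3) and finite overlap,

$$\sum_{S\text{ in generation }\ell}|U(S)|\le C(m)\,nN\,(C_1m^{-\gamma})^\ell. \tag{4.3}$$

This also holds for $\ell=0$. Now fix $m$ with $m^\gamma\ge2k_1C_1$.

*Application.* A visit to $S$ takes $C(m)|U(S)|$ operations, apart from calls to its children. Each set of generation $\ell$ is visited $O(k_1^\ell)$ times. By (4.3), the total is at most $C(m)nN\sum_\ell2^{-\ell}$.

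*Setup.* The index sets and their sparse matrices are extracted from those of their parents. By (4.3), this and the setup of the leaves cost $C(m)nN$. Computing $E_S$ takes $C(m)$ applications of $B_S$, whose constituents are already available. For the whole of generation $\ell$ this costs at most

$$C(m)\,nN\sum_{i\ge\ell}k_1^{\,i-\ell}(C_1m^{-\gamma})^i\le2C(m)\,nN\,2^{-\ell}.$$

Summing over $\ell$ finishes the proof. ∎

## 5. Eigenvalue analysis

By Theorem 4.5, (2.3) and Lemma 2.2, there is a symmetric $Z$ of cost $O(nN)$ with $0.9\,\mathcal H^{-1}\preceq Z\preceq\mathcal H^{-1}$. We define

$$\mathcal P^{-1}=\operatorname{blkdiag}(Z,\mathcal C^{-1},\mathcal D^{-1}). \tag{5.1}$$

The last two blocks are diagonal.

**Theorem 5.1.** *Assume (A1)–(A3). For all $\beta,\tau>0$, $N\ge1$ and diagonal $\mathcal W\succeq0$, the matrices (2.1) and (5.1) satisfy*

$$\operatorname{spec}(\mathcal P^{-1}\mathcal A)\subset[-1.25,-0.55]\cup[0.4,1.81].$$

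*The setup of $\mathcal P^{-1}$ and each application take $O(nN)$ operations. Preconditioned MINRES reduces the $\mathcal P^{-1}$-norm of the residual by a factor $\varepsilon\in(0,1)$ in $O(nN\log(2/\varepsilon))$ operations. The constants depend only on the geometry, $\kappa$ and the constants in (A2)–(A3).*

*Proof.* We begin with the ideal preconditioner $\mathcal P_0=\operatorname{blkdiag}(\mathcal H,\mathcal C,\mathcal D)$ of [15, 21], and include the short calculation of its spectrum. With $B=\mathcal D^{-1/2}\mathcal K\mathcal H^{-1/2}$,

$$\mathcal P_0^{-1/2}\mathcal A\mathcal P_0^{-1/2}=\begin{bmatrix}I-B^TB&0&-B^T\\0&I&I\\-B&I&0\end{bmatrix}.$$

The singular values $s$ of $B$ lie in $(0,1]$. The singular value decomposition splits this matrix into $3\times3$ blocks with characteristic polynomials

$$(1-s^2)(\lambda-1)(\lambda^2-\lambda-1)+s^2(\lambda^3-\lambda^2-2\lambda+1).$$

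The first cubic has the roots $1$ and $(1\pm\sqrt5)/2$. The second has the roots $2\cos(j\pi/7)$, $j=1,3,5$. A convex combination cannot vanish where both cubics have the same strict sign. Hence

$$\operatorname{spec}(\mathcal P_0^{-1}\mathcal A)\subset[-1.247,-0.618]\cup[0.445,1.802].$$

We have $0.9\,\mathcal P_0^{-1}\preceq\mathcal P^{-1}\preceq\mathcal P_0^{-1}$. By Ostrowski's theorem [10, Theorem 4.5.9], passing from $\mathcal P_0$ to $\mathcal P$ multiplies each ordered eigenvalue by a number in $[0.9,1]$. This proves the inclusion.

If all eigenvalues satisfy $c\le|\lambda|\le C$, then $k$ steps of MINRES reduce the residual norm at least by the factor $2((C-c)/(C+c))^{\lfloor k/2\rfloor}$ [7]. Here this is at most $2(0.64)^{\lfloor k/2\rfloor}$, and each step costs $O(nN)$. ∎

We now let the control act on a subset of the indices. In (2.1) this deletes the rows and columns of the other control unknowns.

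**Corollary 5.2.** *Assume (A1)–(A3).*

*(a) Let $\mathcal W\succeq0$ be diagonal, and call a node observed if it has a positive weight at some time. Let all element diameters be at most $\delta_0/2$. Suppose that the control acts at all times on every free node within distance $\delta_0$ of an observed node. Then (5.1), with the same rows and columns deleted, gives $c\le|\lambda|\le1.81$. The constant $c>0$ depends only on $\delta_0$ and the data named in Theorem 5.1.*

*(b) Let $\mathcal W$ be diagonal with $\frac12\tau\mathcal M\preceq\mathcal W\preceq\tau\mathcal M$. Let the control act on any set of space-time indices, with any positive diagonal cost $\mathcal C$. Then there is a block-diagonal preconditioner of cost $O(nN)$ that places the eigenvalues in $[-0.62,-0.55]\cup[0.9,1.62]$.*

*Proof.* (a) The upper bound follows by restricting the Rayleigh quotient in Theorem 5.1. For the lower bound we use Brezzi's theorem [4]. It bounds the inverse of a saddle point operator in terms of its continuity constants, its coercivity on the constraint kernel and its inf-sup constant. We work in the norms given by $\mathcal P_0$ and extend controls by zero.

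Continuity has just been shown. On the kernel $\mathcal Ky=\tau\mathcal Mu$ we have

$$y^T\mathcal Hy+u^T\mathcal Cu=y^T\mathcal Wy+2u^T\mathcal Cu,$$

which gives coercivity with constant $1/2$.

For the inf-sup condition, take $r=\min\{r_0,\delta_0/(2\sqrt d)\}$. Let $\zeta$ be the sum of the cutoffs of Lemma 4.1 whose cubes contain an observed node. Given $f$, put

$$z=-\mathcal K^{-1}f,\qquad y=(1-\zeta)z,\qquad \tau\mathcal Mu=-\mathcal K(\zeta z).$$

Then $u$ is supported on controlled nodes, $\mathcal Wy=0$, and $-\mathcal Ky+\tau\mathcal Mu=f$. By (4.1) and Friedrichs' inequality, $\|A(\zeta z)\|\le C(\delta_0)\|Az\|$. Also $\|\partial(\zeta z)\|\le\|\partial z\|$. Applying (2.3) with zero weights gives

$$y^T\mathcal Hy+u^T\mathcal Cu\le C(\delta_0)\,f^T\mathcal D^{-1}f,$$

which is the inf-sup condition.

(b) The Schur complement is $\mathcal S=\mathcal K\mathcal W^{-1}\mathcal K^T+\mathcal D_0$, with a diagonal $\mathcal D_0\succeq0$. Reversing time exchanges $\mathcal K$ and $\mathcal K^T$. As in (2.3), $\mathcal S$ is then equivalent to a form $a$ with weights given by $\mathcal D_0$. Theorem 4.5 and Lemma 2.2 give $Z$ with $0.9\,\mathcal S^{-1}\preceq Z\preceq\mathcal S^{-1}$.

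With $\operatorname{blkdiag}(\mathcal W,\mathcal C,\mathcal S)$, the preconditioned eigenvalues belong to $\{1,(1\pm\sqrt5)/2\}$ [18]. Replace $\mathcal S^{-1}$ by $Z$ and apply Ostrowski's theorem. ∎

## 6. Conclusions

For the all-at-once systems of [22], we obtained fixed eigenvalue intervals at linear cost, for both functionals, every observation set and every $\beta>0$. The result holds under (A1)–(A3), which allow reentrant corners, material interfaces, mixed boundary conditions and graded meshes. The construction uses no information about the singular functions or their exponents.

The result is a complexity bound in exact arithmetic, and we report no numerical experiments. The Chebyshev intervals and coarsening factors come from constants in the proofs, which we have not optimized. The work per unknown may therefore be large, and it depends on the contrast in $\kappa$. The case in which both the control set and the observation set are arbitrary is not covered.
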